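\documentclass[12pt,fleqn]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{natbib}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\eprf}{$\;\rule{1.5mm}{3mm}$\smallskip}
\newcounter{excount}
\newenvironment{example}
{\refstepcounter{excount}\bigskip\noindent\textbf{Example~\arabic{excount}:}}{\eprf\medskip}

\begin{document}

\title{Forecasting with Feedback as a Regression through the Origin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{footnotesize}
Lieli and Nieto-Barthaburu showed that a forecast which triggers an uncertain policy response is optimally biased under quadratic loss, and they computed its bias and its Mincer-Zarnowitz regression. We give a shorter proof of this result that never solves for the optimal forecast. The forecaster's problem is a least squares regression without an intercept. Its normal equation, after one division, is the Mincer-Zarnowitz regression, and one substitution turns it into the bias formula. The same equation gives the linear equilibria of the model.
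\end{footnotesize}
\end{abstract}

\section{Introduction}

We revisit the model of \cite{LN}, henceforth LN, in which a decision maker (DM) acts on a forecast and thereby moves the variable being predicted.\footnote{As in LN, the forecaster is ``he'' and the DM is ``she.'' Result numbers refer to the April 2026 version of their paper.} The central result of LN, their Proposition~2, gives the conditional bias of the optimal forecast and the regression of the outcome on that forecast, known as the \cite{MZ}, or MZ, regression. Our aim is to prove this result more simply. Two examples convey the idea.

\begin{example}
(No feedback) Choosing a number $f$ to minimise $E(y-f)^2$ means regressing $y$ on the constant $1$. The residual is orthogonal to the regressor, so the forecast error has mean zero.
\end{example}

\begin{example}\label{ex:feedback}
(Feedback) Let $y=\theta-xf+\epsilon$. The forecaster knows $\theta$, the term $\epsilon$ is noise, and the DM leans against the forecast with a random strength $x$ of mean $\mu>0$ and variance $\tau^2$. The error is $(\theta+\epsilon)-(1+x)f$, so the regressor is now $1+x$. Orthogonality reads
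\[
(1+\mu)\times\text{bias}=\tau^2 f.
\]
Hence the MZ slope is $1+\tau^2/(1+\mu)$, and we did not have to find $f$ to learn this.
\end{example}

The general case is Example~\ref{ex:feedback} after a change of origin and scale. The proof in LN is elementary too, but it takes a longer route. They $(i)$ split the loss into variance and squared bias and compute each part; $(ii)$ solve for the intercept and slope of the optimal rule; $(iii)$ substitute these two rational expressions into the bias and cancel; and $(iv)$ invert the rule to recover the state, substitute both expressions again, and cancel again. We replace $(i)$ by a single covariance and omit $(ii)$. Steps $(iii)$ and $(iv)$ then shrink to one line each, as there is no rule to substitute or invert.

The argument also explains the result. The forecast is biased because the residual of a regression without an intercept need not have mean zero. The MZ function is linear because the covariance between regressor and residual is linear in the forecast.

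Section~\ref{sec:lit} credits earlier work, Section~\ref{sec:model} recalls the model, and Section~\ref{sec:analysis} states the results. Section~\ref{sec:conclusion} sums up. The Appendix has complete proofs, which use no result from LN or the other papers cited.

\section{Related literature}\label{sec:lit}

The model, the bias and MZ formulas, and the equilibria are due to LN, and theirs is the only earlier proof of these formulas that we know of. The first-order condition in the proof of their Proposition~1 is equivalent to equation (\ref{eq:normal}) below. Our contribution is the observation that this condition, left unsolved, is already the MZ regression.

Minimising a quadratic loss with an instrument whose multiplier is random is the problem of \cite{Brainard}. Equation (\ref{eq:error}) puts the forecaster in that position, so the attenuation of his forecast is an instance of Brainard's principle. Reading properties of forecast errors directly from a first-order condition is also a familiar device when there is no feedback; see \cite{EKT} and \cite{PT}.

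The closest calculations appear in the literature on performative prediction initiated by \cite{Perdomo}. In the proof of their Theorem~2.3, \cite{KP} treat a scalar prediction that shifts the location and scale of the outcome. They write the first-order condition in the orthogonality form used here, split it into the same two terms, and then solve it. Their setting has no varying state and hence no MZ regression. For probability forecasts, \citet[Theorem~3]{OTCH} bound the inaccuracy of an optimal report by quantities evaluated at that report, without computing it.

\section{The model}\label{sec:model}

We recall the environment and the DM's behaviour, and then comment on the assumptions. Time subscripts play no role and are omitted.

\subsection{The forecasting environment}

The forecaster observes a state $\theta\in\mathbb{R}$ and reports $f\in\mathbb{R}$. The DM responds with an action $a(f)$, and the outcome is
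\begin{equation}\label{eq:outcome}
y=\theta+a(f)+\epsilon,
\end{equation}
where $\epsilon$ is independent of $\theta$, with mean zero and finite variance $\sigma^2$. A forecast is \emph{optimal} at $\theta$ if it minimises the loss $E[(y-f)^2|\,\theta]$, taking into account its own effect on $y$.

\subsection{The decision maker's reaction function}

The DM has a target $y^T$ and conjectures that $f=b+c\theta$, with $c\neq0$. She therefore takes the state to be $(f-b)/c$, and she responds with
\begin{equation}\label{eq:reaction}
a(f)=x\left(y^T-\frac{f-b}{c}\right).
\end{equation}
The strength $x$ is independent of $(\theta,\epsilon)$, has mean $\mu$ and finite variance $\tau^2$, and is not observed by the forecaster.

\subsection{Discussion of the modelling assumptions}

We add nothing to the assumptions of LN. The distribution of $\theta$ is arbitrary, $c$ may have either sign, and the DM's conjecture may be wrong. LN take $x$ to be positive, which we do not need. The side conditions in Proposition~\ref{prop:main} say only that the denominators in their formulas are nonzero.

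\section{Analysis of the model}\label{sec:analysis}

\subsection{The regression run by the forecaster}

Define
\begin{equation}\label{eq:notation}
k:=b+cy^T,\qquad m:=\mu+c,\qquad u:=\frac{f-k}{c}.
\end{equation}
Here $k$ is the report that leaves the DM inactive, and $u$ is the gap she perceives between state and target. Choosing $f$ is the same as choosing $u$. Since $a(f)=-xu$ and $f=k+cu$, the forecast error is
\begin{equation}\label{eq:error}
y-f=(\theta-k+\epsilon)-(x+c)\,u,
\end{equation}
and its conditional mean, the bias, is
\begin{equation}\label{eq:mean}
B:=E(y-f|\,\theta)=\theta-k-mu.
\end{equation}
By (\ref{eq:error}), the forecaster is regressing $\theta-k+\epsilon$ on $x+c$, with coefficient $u$ and no intercept. The first proposition records the normal equation.

\begin{proposition}\label{prop:normal}
A forecast is optimal at $\theta$ if and only if
\begin{equation}\label{eq:normal}
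mB=\tau^2u.
\end{equation}
If $\tau^2+m^2>0$, there is exactly one optimal forecast $f^*=f^*(\theta)$.
\end{proposition}

\subsection{The statistical properties of optimal forecasts}

Equation (\ref{eq:normal}) expresses the bias in terms of the forecast, which is what an MZ regression does. Together with (\ref{eq:mean}), it expresses the bias in terms of the state. These two readings are the two parts of the main result.

\begin{proposition}[LN, Proposition 2]\label{prop:main}
Let $\tau^2+(\mu+c)^2>0$.
\begin{enumerate}
\item[(a)] The conditional bias of $f^*$ is
\[
E(y-f^*|\,\theta)=\frac{\tau^2}{\tau^2+(\mu+c)^2}\,(\theta-cy^T-b).
\]
In particular, if $\tau^2>0$ it is nonzero at every state other than $b+cy^T$.
\item[(b)] If $\mu+c\neq0$, the MZ regression function is
\[
E(y|f^*)=-\frac{\tau^2}{\mu+c}\left(y^T+\frac{b}{c}\right)+\frac{\tau^2+c(\mu+c)}{c(\mu+c)}\,f^*.
\]
\end{enumerate}
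\end{proposition}

\paragraph{Remarks}
\begin{enumerate}
\item The excluded cases are degenerate. If $m=0<\tau^2$, then (\ref{eq:normal}) forces $u=0$, so the forecast is the constant $k$ and no MZ slope is defined. If $m=\tau^2=0$, every forecast is optimal.

\item The optimal rule is not used in the proof, but it is easy to recover. Eliminating $B$ from (\ref{eq:mean}) and (\ref{eq:normal}) gives $(\tau^2+m^2)u=m(\theta-k)$. Hence
\[
f^*=k+\frac{cm}{\tau^2+m^2}\,(\theta-k),
\]
which is Proposition~1 of LN.

\item The argument for part (b) survives when the rule has no closed form. Let $a(f)=x\,h(f)$ with $h$ differentiable, and let $B$ again denote the bias. The loss is a polynomial in $f$ and $h(f)$, and its derivative is
\[
-2E\big[(1-xh'(f))(y-f)\big|\,\theta\big]=-2\big[(1-\mu h'(f))B-\tau^2h(f)h'(f)\big].
\]
So any optimal rule with $\mu h'(f^*)\neq1$ has
\[
E(y|f^*)=f^*+\frac{\tau^2h(f^*)h'(f^*)}{1-\mu h'(f^*)}.
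\]
\end{enumerate}

\subsection{The equilibrium forecast}

The equilibrium results of LN also follow directly from the normal equation.

\begin{definition}
A rule $f^\dag=b^\dag+c^\dag\theta$ with $c^\dag\neq0$ is a linear equilibrium if it is optimal at every $\theta\in\mathbb{R}$ when the DM conjectures $(b,c)=(b^\dag,c^\dag)$.
\end{definition}

\begin{corollary}[LN, Corollaries 1 and B.1]\label{cor:equilibrium}
Let $\tau^2\le\frac14$, and let $m$ be either of the numbers $\frac12\big(1\pm\sqrt{1-4\tau^2}\big)$. If $m\neq\mu$, then
\[
c^\dag=m-\mu,\qquad b^\dag=(1-c^\dag)\,y^T
\]
define a linear equilibrium. There are no others if $0<\tau^2\le\frac14$, and there are none if $\tau^2>\frac14$.
\end{corollary}

\begin{corollary}[LN, Corollaries 2 and B.2]\label{cor:properties}
In each equilibrium of Corollary~\ref{cor:equilibrium}:
\begin{enumerate}
\item[(a)] the bias is $E(y-f^\dag|\,\theta)=(1-m)(\theta-y^T)$;
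\item[(b)] the MZ regression function is $E(y|f^\dag)=y^T+\dfrac{1-\mu}{m-\mu}\,(f^\dag-y^T)$;
\item[(c)] the loss is $E[(y-f^\dag)^2|\,\theta]=(1-m)(\theta-y^T)^2+\sigma^2$.
\end{enumerate}
\end{corollary}

LN focus on the larger root and write part (b) differently. Since $m(1-m)=\tau^2$, we have $m(m-\mu)=(1-\mu)m-\tau^2$. The slope and intercept in (b) therefore equal
\[
\frac{(1-\mu)m}{(1-\mu)m-\tau^2}\qquad\text{and}\qquad\frac{m-1}{m-\mu}\,y^T=\frac{\tau^2}{\tau^2-(1-\mu)m}\,y^T,
\]
which are their expressions.

\section{Conclusion}\label{sec:conclusion}

Without feedback, an optimal forecast error is orthogonal to the constant. In the model of LN it is orthogonal to the random variable $x+c$ instead. Their bias formula, MZ regression and linear equilibria all follow from this one condition, and none of them requires solving for the optimal rule first.

\appendix
\section*{Appendix}

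The first two proofs, with identities (\ref{eq:error}) and (\ref{eq:mean}), are the whole proof of the main result.

\section{Proofs}

\subsection*{Proof of Proposition~\ref{prop:normal}}

Fix $\theta$. By (\ref{eq:error}), the loss is a convex quadratic in $u$ with leading coefficient $E[(x+c)^2]=\tau^2+m^2$. Its minimisers are the zeros of its derivative $-2E[(x+c)(y-f)|\,\theta]$, and there is exactly one if $\tau^2+m^2>0$. As $x$ is independent of $(\theta,\epsilon)$, equation (\ref{eq:error}) gives
\[
E[(x+c)(y-f)|\,\theta]=E(x+c)\,B+Cov(x,\,y-f|\,\theta)=mB-\tau^2u.
\]
So the derivative vanishes exactly when (\ref{eq:normal}) holds.\eprf

\subsection*{Proof of Proposition~\ref{prop:main}}

At $f=f^*$, equations (\ref{eq:mean}) and (\ref{eq:normal}) give
\[
\tau^2(\theta-k)=\tau^2B+m\,\tau^2u=(\tau^2+m^2)B,
\]
which is (a). If $m\neq0$, dividing (\ref{eq:normal}) by $m$ gives
\[
E(y|\,\theta)=f^*+B=f^*+\frac{\tau^2}{m}\cdot\frac{f^*-k}{c}.
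\]
The right side depends on $\theta$ only through $f^*$, so by iterated expectations it equals $E(y|f^*)$.\footnote{No moments of $\theta$ are needed here, because $y-E(y|\,\theta)=\epsilon-(x-\mu)u$ and $(x,\epsilon)$ is independent of $f^*$.} As $k/c=y^T+b/c$, this is (b).\eprf

\subsection*{Proof of Corollary~\ref{cor:equilibrium}}

If the forecaster uses the conjectured rule $f=b+c\theta$, then $u=\theta-y^T$, and (\ref{eq:mean}) becomes $B=(y^T-k)+(1-m)u$. Thus (\ref{eq:normal}) holds at every $\theta$ if and only if
\[
m(1-m)=\tau^2\qquad\text{and}\qquad m(y^T-k)=0.
\]
The first equation has the stated roots if $\tau^2\le\frac14$, and no real root otherwise. The second holds when $k=y^T$, that is, when $b=(1-c)y^T$. If $\tau^2>0$, the first equation forces $m\neq0$, so $k=y^T$ is also necessary.\eprf

\subsection*{Proof of Corollary~\ref{cor:properties}}

In these equilibria $k=y^T$ and $u=\theta-y^T=(f^\dag-y^T)/(m-\mu)$. Equation (\ref{eq:mean}) gives $B=(1-m)u$, which is (a). The outcome is $y=y^T+(1-x)u+\epsilon$, and averaging over $(x,\epsilon)$ gives (b). Finally, the loss is $B^2+\tau^2u^2+\sigma^2$, and $(1-m)^2+\tau^2=1-m$ because $\tau^2=m(1-m)$. This is (c).\eprf

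\end{document}
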